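\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\wh}{\widehat}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cK}{\mathcal{K}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\begin{document}

\title{\bf The Price of Estimated Scores in Model Averaging for Partially Linear Functional Score Models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Kernel model averaging for partially linear functional score models smooths over estimated principal component scores. We ask when it attains, for every bounded regression function, the loss of the best average built from the true scores. It does so whenever each candidate contains at least two scores. For a candidate with one score of a Gaussian process, it does so if and only if the bandwidth is at least of order $n^{-1/3}$, although the scores are accurate to order $n^{-1/2}$. Below this threshold we determine the worst loss ratio up to a logarithmic factor. It is $n^{1/4}$ at the bandwidth used by Liu, Zhang and Zhang (2021). At that bandwidth, a single jump in the regression function makes the ratio converge to an explicit random variable greater than one. Finally, we remove this price by letting the Mallows criterion choose a small tilt of the scores. The repair needs no smoothness, no Gaussianity and no rate of eigenvalue decay.
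\end{abstract}

\section{Introduction}

Regression on a random curve is often carried out through its functional principal component (FPC) scores \cite{mulleryao,wong}. Let $X$ be a random element of $L^2(\mathcal T)$ with mean $\nu$, and let $(\lambda_l,\psi_l)$, $\lambda_1\ge\lambda_2\ge\cdots$, be the eigenpairs of its covariance operator. For $\lambda_l>0$, the standardized and the transformed scores are
\[
z_l=\langle X-\nu,\gamma_l\rangle,\qquad \xi_l=\Phi(z_l),\qquad\text{where }\gamma_l=\lambda_l^{-1/2}\psi_l .
\]
Here $\Phi$ is the standard normal distribution function, with density $\phi$. A partially linear functional score (PLFS) model adds a linear effect of scalar predictors to an unknown function of the $\xi_l$.

Mallows model averaging was introduced for least squares by Hansen \cite{hansen}, analysed further in \cite{wan,peng}, and extended to partially linear models by Zhang and Wang \cite{zhangwang}. Liu, Zhang and Zhang \cite{liu} applied it to kernel estimators of PLFS models. Their optimality theorem has an unusual form. The weights are computed from the estimated scores, but they are evaluated by the loss of an average built from the \emph{true} scores. The passage between the two uses an oracle risk much larger than $\sqrt n$ and a smoother matrix whose singular values are bounded away from zero. The second requirement cannot hold when $nh^q\to\infty$, where $h$ is the bandwidth and $q$ the number of scores (see Section 2.3). A companion paper on additive splines \cite{liuzhang} also requires an oracle risk much larger than $\sqrt n$, together with smooth components.

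This raises the following question. \emph{When is the estimator that is actually computed as good, to first order, as the best average built from the true scores, whatever the regression function?} Optimality theorems for model averaging usually assume no smoothness, so we assume only that the regression function is bounded.

The closest results treat smooth functions and a single smoother. Biau and Mas \cite{biaumas} bound the pointwise mean squared difference between kernel estimators with true and estimated principal components by $O\{\log(nh^2)/(nh^2)\}$. They assume bounded curves and a locally Lipschitz function, and their bound is negligible when $q>2$. Forzani, Rodriguez and Sued \cite{forzani} prove pointwise equivalence for root-$n$ consistent projections of a finite-dimensional predictor. They assume two derivatives, and $nh^2\to\infty$ when $q=1$. The general theory of generated regressors \cite{mammen,wu} likewise assumes a smooth function and a first-stage error smaller than the bandwidth. For linear regression on scores see \cite{hucker}, and for parametric threshold regression on estimated factors see \cite{lee}.

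These results suggest that $n^{-1/2}$ is the critical bandwidth. We show that without smoothness it is $n^{-1/3}$ for one score, and that two scores already need no additional restriction. We also compute the price below the threshold, including bandwidths smaller than the error in the scores. Our repair borrows an idea from single-index regression, where the index is chosen from the responses \cite{hardle,gaiffas,chen,lepski}; a grid of directions is used in \cite{gaiffas}. Those papers obtain first-order equivalence for a smooth link in finite dimension, or risk bounds up to constant or larger factors. We obtain leading constant one for every bounded function, with an infinite-dimensional direction.

Section 2 describes the estimators and states the results. Section 3 discusses their limits. The proofs are in the Appendix.

\section{Methodology}

\subsection{Model and estimator}

We observe independent copies $(Y_i,\bZ_i,X_i)$, $i\le n$, from a fixed distribution with
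\[
Y_i=\mu_i+\varepsilon_i,\qquad \mu_i=\bZ_i^T\theta+f(\xi_{i1},\xi_{i2},\ldots).
\]
The curves are fully observed. Let $\mathcal D$ be generated by all $(\bZ_i,X_i)$, and let $\Omega=\mathrm{diag}(\sigma_1^2,\ldots,\sigma_n^2)$ be the covariance of $\varepsilon$ given $\mathcal D$. Let $(\wh\lambda_l,\wh\psi_l)$ be the eigenpairs of $\wh{\mathcal C}=n^{-1}\sum_i(X_i-\bar X)\otimes(X_i-\bar X)$, and put
\[
\wh\gamma_l=\wh\lambda_l^{-1/2}\wh\psi_l,\qquad \wh z_{il}=\langle X_i-\bar X,\wh\gamma_l\rangle,\qquad \wh\xi_{il}=\Phi(\wh z_{il}).
\]

There is a fixed list of $M$ candidates. Candidate $m$ uses a subvector $\bZ_{(m)}$ of the scalar predictors, a subvector $\xi_{(m)}$ of $q_m\ge1$ scores, and a deterministic bandwidth $h_m=h_{m,n}$. Write $d_m=h_m^{-q_m}$, which is the order of its degrees of freedom.

Let $\cK$ be the product kernel formed from a univariate kernel $k$. For points $x_1,\ldots,x_n\in\mathbb R^{q_m}$, define
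\begin{equation}\label{hat}
\begin{gathered}
W_{ij}=\cK\{(x_i-x_j)/h_m\},\qquad D_i=\sum_jW_{ij},\qquad K_{ij}=W_{ij}/D_i,\\
P=I-(I-\Pi)(I-K).
\end{gathered}
\end{equation}
Here $\Pi$ is the orthogonal projection on the columns of $(I-K)\bZ_{(m)}$, where $\bZ_{(m)}$ also denotes the design matrix. Thus $P$ is the hat matrix of Speckman's estimator \cite{speckman}. The true scores give matrices $K_m,P_m$, and the estimated scores give $\wh K_m,\wh P_m$.

\subsection{Weight choice criterion}

For $w$ in the unit simplex $\mathcal H\subset\mathbb R^M$, put $P(w)=\sum_mw_mP_m$, and define $K(w)$ in the same way. The loss, risk and Mallows criterion are
\begin{gather*}
L_n(w)=\|P(w)Y-\mu\|^2,\qquad R_n(w)=\E\{L_n(w)\mid\mathcal D\},\\
C_n(w)=\|Y-P(w)Y\|^2+2\,\mathrm{tr}\{P(w)\Omega\}.
\end{gather*}
Let $\wh L_n,\wh R_n,\wh C_n$ be the same quantities for the matrices $\wh P_m$. The estimator of \cite{liu} with known $\Omega$ uses a minimizer $\wh w$ of $\wh C_n$. We compare its loss $\wh L_n(\wh w)$ with
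\[
L_n^*=\min_{w\in\mathcal H}L_n(w),\qquad\text{and we write}\quad \eta_n=\min_{w\in\mathcal H}R_n(w).
\]

We also consider tilted scores. Put $\wh\lambda_0=1$ and $\wh z_{i0}=1$, and let $j$ run from $0$ to the rank of $\wh{\mathcal C}$. For a vector $v=(v_j)$, define
\[
\xi^v_{il}=\Phi\Big(\wh z_{il}+n^{-1/2}\sum_jv_j\wh z_{ij}\Big).
\]
Given a level $T\ge1$, set
\[
H(T)=\sum_j\log(1+T\wh\lambda_j),\qquad a=\max\{1,T/H(T)\}^{1/8},\qquad \rho=a^{-1}T^{-1/2}.
\]
Let $\cV(T)$ be a maximal $\rho$-separated subset, chosen as a function of the $\wh\lambda_j$, of the ellipsoid
\begin{equation}\label{ell}
\Big\{v:\ \sum_jv_j^2/\wh\lambda_j\le a^2,\quad v_j=0\text{ whenever }a^2\wh\lambda_j\le\rho^2\Big\}.
\end{equation}
The \emph{tilted estimator} gives each one-score candidate a tilt from $\cV(T)$ and leaves the other candidates unchanged. It minimizes the Mallows criterion jointly over the tilts and the weights. Denote its loss by $L_n^{\rm tilt}$.

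\subsection{Asymptotic optimality}

We use the following conditions.

\medskip
(A1). $\E\|X\|^4<\infty$, and the eigenvalues of the scores used by the candidates are positive and simple.

(A2). Each $\xi_{(m)}$ has a density on $[0,1]^{q_m}$ that is bounded and bounded away from zero.

(A3). The kernel $k$ is a symmetric Lipschitz density with support $[-1,1]$, nonincreasing on $[0,1]$. Also $h_m\log n\to0$ and $nh_m^{q_m}/\log n\to\infty$.

(A4). $\bZ$ and $f$ are bounded, and each $\E\{\mathrm{cov}(\bZ_{(m)}\mid\xi_{(m)})\}$ is positive definite.

(A5). For some $c>0$, $\E(\varepsilon_i\mid\mathcal D)=0$, $\sigma_i^2\ge c$ and $\E\{\exp(c\varepsilon_i^2)\mid\mathcal D\}\le2$.

\medskip
Condition (A2) holds for Gaussian $X$. Condition (A3) covers the Epanechnikov kernel and the rule $h_m=n^{-1/(1+q_m)}$ used in the simulations of \cite{liu}. The candidates may be correct or misspecified. By Lemma \ref{l1}, the smallest singular value of $K_m$ is $O\{(nh_m^{q_m})^{-1/2}\}$. Hence Condition (C7) of \cite{liu} fails under (A3), and the theorems of that paper neither imply nor contradict ours.

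\begin{theorem}\label{t1}
Assume (A1)--(A5) and $q_m\ge2$ for all $m$. Then, in probability,
\[
\sup_{w\in\mathcal H}\Big|\frac{\wh L_n(w)}{L_n(w)}-1\Big|\to0,\qquad \frac{\wh L_n(\wh w)}{L_n^*}\to1,\qquad \frac{L_n(\wh w)}{L_n^*}\to1 .
\]
\end{theorem}

The reason is that estimating the scores changes the fitted values by $o_p(h^{-2})$ in squared norm, while their variance has order $h^{-q}$. This comparison fails for $q=1$. We describe that case exactly under one further condition.

\medskip
(A6). $X$ is Gaussian with $\lambda_1>\lambda_2>0$. The variables $X$, $\bZ$ and $\varepsilon$ are independent, with $\mathrm{var}(\varepsilon_i)=\sigma^2$. Every one-score candidate uses $\xi_1$.

\begin{theorem}\label{t2}
Assume (A1)--(A6), with a single candidate that has one score and bandwidth $h$.

(a) If $\liminf nh^3>0$, then $\wh L_n/L_n\to1$ in probability for every bounded $f$.

(b) Suppose $nh^3\to0$, and let $\kappa_n=\min\{nh,(nh^3)^{-1/2}\}$, so that $\kappa_n\to\infty$. Then $\wh L_n/L_n=O_p(\kappa_n\log n)$ for every bounded $f$. For every positive sequence $b_n=o(\kappa_n)$, there is a continuous function $g$ such that, with $f=g(\xi_1)$ and $\theta=0$,
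\[
\limsup_{n\to\infty}\ \Pr(\wh L_n/L_n\ge b_n)=1 .
\]

Consequently, $\wh L_n/L_n\to1$ in probability for all bounded $f$ and all $\theta$ if and only if $\liminf nh^3>0$.
\end{theorem}

Thus the usual order $h\asymp n^{-1/5}$ is always safe. At $h=n^{-1/2}$ we have $\kappa_n=n^{1/4}$, and the largest value is $\kappa_n=n^{2/5}$, at $h=n^{-3/5}$. The function in part (b) is a lacunary series. The next theorem shows that an ordinary threshold effect already carries a price, and that averaging does not remove it.

Let $h_m=c_mn^{-1/(1+q_m)}$ with constants $c_m>0$, and let $\mathcal H^1$ be the set of weights supported on the one-score candidates. For $w\in\mathcal H^1$ put $k_w(u)=\sum_mw_mc_m^{-1}k(u/c_m)$. Let $U,U'$ have density $k_w$, and let $G,G_2,G_3,\ldots$ be standard normal, all independent. Define
\[
\Gamma_w(s)=\E|U+\sqrt2\,sG|-\tfrac12\E|U-U'+\sqrt2\,sG|,\qquad
\tau=\Big\{\sum_{l\ge2}\frac{\lambda_l^2G_l^2}{(\lambda_1-\lambda_l)^2}\Big\}^{1/2}.
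\]
For a function $g$ of bounded variation with jumps $J_j=g(t_j+)-g(t_j-)\ne0$ at points $t_j\in(0,1)$, let
\[
\Psi(x)=\min_{w\in\mathcal H^1}\Big[\sigma^2\int k_w^2+\sum_jJ_j^2\,\Gamma_w\big\{x\,\phi(\Phi^{-1}(t_j))\big\}\Big],\qquad x\ge0 .
\]

\begin{theorem}\label{t3}
Assume (A1)--(A6), $f=g(\xi_1)$ with $g$ of bounded variation, and $h_m=c_mn^{-1/(1+q_m)}$. Suppose that every candidate contains all of $\bZ$ and that at least one candidate has one score. Then
\[
n^{-1/2}L_n^*\to\Psi(0)\ \text{ in probability},\qquad n^{-1/2}\wh L_n(\wh w)\to\Psi(\tau)\ \text{ in distribution}.
\]
If $g$ has no jump, then $\wh L_n(\wh w)/L_n^*\to1$ in probability. If $g$ has a jump, the limiting ratio $\Psi(\tau)/\Psi(0)$ is greater than one almost surely and has unbounded support.
\end{theorem}

The variable $\tau$ measures how much of the other components leaks into the first estimated score. Errors in the mean and in $\lambda_1$ do not appear in the limit. The leak cannot be removed by reweighting, but the responses carry enough information to undo it.

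\begin{theorem}\label{t4}
(a) Assume (A1)--(A5). Let $h$ be the smallest bandwidth of a one-score candidate, and suppose that $h^{-1}=O_p(\eta_n)$. Then, with $T=1/h$,
\begin{equation}\label{tilt}
L_n^{\rm tilt}\le\{1+o_p(1)\}L_n^* .
\end{equation}
The condition on $h$ holds automatically if $M=1$, or if $h_m\asymp n^{-1/(\beta+q_m)}$ for all $m$ and some $\beta>0$.

(b) In the setting of Theorem \ref{t3}, (\ref{tilt}) also holds with $T=\log n$. The tilted estimator then requires only $n^{o_p(1)}$ quadratic programs.

(c) Theorem \ref{t1} and part (a) remain true if the diagonal of every feasible hat matrix is set to zero, with $L_n$ unchanged. The penalty then vanishes, so $\Omega$ need not be known or estimated.
\end{theorem}

Part (a) covers all the examples of Theorems \ref{t2} and \ref{t3}. It allows $h\ll n^{-1/2}$, where a kernel window is much narrower than the error in the scores. Its proof rests on an exact balance. It is enough to recover the scores with total squared error $o(h)$. Because the covariance has finite trace, this takes $\exp\{o_p(1/h)\}$ tilts, and searching among them costs less than the variance $1/h$ of the smoother.

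\section{Conclusion and discussion}

Estimating the scores has no first-order cost for candidates with two or more scores. For one Gaussian score, it has no cost for any bounded function exactly when the bandwidth is at least of order $n^{-1/3}$. Below that order, tilting restores optimality. The failures concern rough functions: the bound (\ref{local}) below shows that a link that is H\"older continuous with exponent above $1/2$ incurs no price when $nh^2/\log n\to\infty$.

In some respects our setting is narrower than that of \cite{liu}. The list of candidates is fixed, the curves are observed without noise, the scalar predictors are bounded and the errors are sub-Gaussian. We report no numerical experiments. Theorem \ref{t2}(a) treats one candidate at a time, and we have not proved it for untilted averages over arbitrary lists. Finally, the net in Theorem \ref{t4}(a) can have more than polynomially many points, and we do not know an efficient method with the same guarantee for every bounded function.

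\appendix
\section{Appendix}

Throughout, $c$ and $C$ are positive constants that do not depend on $n$, and ``w.h.p.'' means with probability tending to one. We write $\|\cdot\|$ for Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $|\cdot|$ for the maximum norm on $\mathbb R^q$. A function and the vector of its values at the true scores share one letter. Signs of eigenfunctions are immaterial by symmetry, so we take $\langle\wh\psi_l,\psi_l\rangle\ge0$.

We use two published results. First, under (A1), $\sqrt n(\wh\lambda_l-\lambda_l,\wh\psi_l-\psi_l)$ converges weakly in $\mathbb R\times L^2(\mathcal T)$ for each score used \cite{dauxois}. Under (A6), the limit of $\sqrt n(\wh\psi_1-\psi_1)$ is
\begin{equation}\label{clt}
\sum_{l\ge2}\frac{(\lambda_1\lambda_l)^{1/2}}{\lambda_1-\lambda_l}G_l\psi_l .
\end{equation}
Second, under (A5), for a $\mathcal D$-measurable vector $u$ and matrix $A$, the sub-Gaussian and Hanson--Wright inequalities \cite{rudelson} give, with conditional probability at least $1-4e^{-t}$,
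\begin{equation}\label{hw}
|u^T\varepsilon|\le C\sqrt t\,\|u\|,\qquad |\varepsilon^TA\varepsilon-\mathrm{tr}(A\Omega)|\le C(\sqrt t\,\|A\|_F+t\|A\|).
\end{equation}

\subsection{Some lemmas}

Conditions (A1)--(A5) are in force. When one candidate is considered, we drop $m$ and put $N=nh^q$. Points $x_1,\ldots,x_n$ are \emph{regular} if every cube of side $h$ contains at most $CN$ of them and $\min_iD_i\ge cN$. Write $i\sim j$ if $|x_i-x_j|\le3h$. For an $n\times n$ matrix $A$, let
\[
\|A\|_*^2=\|A\mu\|^2+\|A\bZ\|_F^2+\|A\|_F^2 .
\]
By (A4), $\|A\|_*^2\le C\sum_i(\sum_j|A_{ij}|)^2$.

\begin{lemma}\label{l1}
(a) For arbitrary points in $[0,1]^q$, the column sums of $K$ and the norms $\|K\|$, $\|P\|$, $\|P-K\|_F$ are at most $C$, and $\|K\|_F^2\le Cd$.

(b) W.h.p.\ the true scores are regular, $\|K_m\|_F^2\ge cd_m$, and $R_n(w)\ge c\sum_mw_m^2d_m$ for all $w$. In particular, $\eta_n\ge c\min_md_m$ w.h.p., and $\log n=o_p(\eta_n)$.

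(c) For the true scores and bounded $y_i=y(\bZ_i,X_i)$, we have $\sum_i\{(Ky)_i-\E(y_i\mid\xi_i)\}^2=o_p(n)$.
\end{lemma}

\begin{proof}
(a) We use the covering argument of \cite{devroye}. Divide $[0,1]^q$ into $\lceil4/h\rceil^q$ congruent cubes, called cells. Points in the same cell have $W_{ij}\ge k(1/2)^q>0$. Hence, for every cell,
\begin{equation}\label{cell}
\sum_{i:\,x_i\in\text{cell}}D_i^{-1}\le C .
\end{equation}
Both $K_{ij}$ and $\sum_jK_{ij}^2$ are at most $C/D_i$, and each column involves a bounded number of cells. This bounds the column sums and $\|K\|_F^2$. The row sums equal one, so Schur's test bounds $\|K\|$. Finally, $P-K=\Pi(I-K)$ has bounded rank and norm.

(b) By (A2), (A3) and Chernoff's bound, w.h.p.\ every cell holds between $cN$ and $CN$ points. This gives regularity. Each row of $K$ then has at most $CN$ nonzero entries, so $\|K\|_F^2\ge cn/N=cd$. The entries of the $K_m$ are nonnegative, so $\|K(w)\|_F^2\ge c\sum_mw_m^2d_m$, which tends to infinity uniformly in $w$. Now use $R_n(w)\ge c\|P(w)\|_F^2$ and $\|P(w)-K(w)\|_F\le C$.

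(c) Write $y_i=g(\xi_i)+u_i$ with $\E(u_i\mid\xi_i)=0$. Then $\E\|Ku\|^2\le Cd=o(n)$. If $g_0$ is Lipschitz, then $\|(I-K)g\|\le C\|g-g_0\|+O(\sqrt n\,h)$. The mean of $n^{-1}\|g-g_0\|^2$ can be made arbitrarily small.
\end{proof}

\begin{lemma}\label{l2}
Let $K$ be built from regular points $x_i$, and $K'$ from arbitrary points $x_i'$. Put $e_i=\min(1,|x_i'-x_i|/h)$ and $\bar e_i=N^{-1}\sum_{j\sim i}e_j$.

(a) $\|K'-K\|_*^2\le C\sum_ie_i^2$.

(b) There is $c_0>0$ such that, if $\max_ie_i\le c_0$, then the points $x_i'$ are regular and $|K'_{ij}-K_{ij}|\le CN^{-1}(e_i+e_j+\bar e_i)1\{i\sim j\}$.
\end{lemma}

\begin{proof}
(a) The row distance $r_i=\sum_j|K_{ij}'-K_{ij}|$ is at most $2$, and at most $2D_i^{-1}\sum_j|W_{ij}'-W_{ij}|$. If $e_i<1$, the Lipschitz property and the support of $\cK$ give
\[
|W_{ij}'-W_{ij}|\le C(e_i+e_j)1\{i\sim j\}+C\,1\{e_j=1,\ |x_i-x_j'|\le2h\}.
\]
Let $\beta_i=N^{-1}\#\{j:e_j=1,\ |x_i-x_j'|\le2h\}$. It follows that $r_i\le C\{e_i+\bar e_i+\min(1,\beta_i)\}$ for every $i$. By regularity, $\sum_i\bar e_i^2\le C\sum_ie_i^2$ and $\sum_i\beta_i\le C\#\{j:e_j=1\}$. Hence $\sum_ir_i^2\le C\sum_ie_i^2$.

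(b) The last indicator in the display now vanishes. Thus $|D_i'-D_i|\le CN(e_i+\bar e_i)\le D_i/2$ for small $c_0$, and both claims follow.
\end{proof}

\begin{lemma}\label{l3}
Let $K_m',P_m'$ be built from arbitrary $\mathcal D$-measurable points, with risk $R_n'(w)$. Put $\Delta_m^2=\|(P_m'-P_m)\mu\|^2+\|P_m'-P_m\|_F^2$. Then $\Delta_m\le C\|K_m'-K_m\|_*$ w.h.p. Moreover, for any $\mathcal D$-measurable matrices $P_m'$ with $\Delta_m^2=o_p(d_m)$ for all $m$,
\[
\sup_w|R_n'(w)/R_n(w)-1|=o_p(1).
\]
\end{lemma}

\begin{proof}
By Lemma \ref{l1}(c) and (A4), the smallest singular value $s$ of $A=(I-K)\bZ$ is at least $c\sqrt n$ w.h.p. Put $A'=(I-K')\bZ$. If $\|A'-A\|\le s/2$, then
\[
\|\Pi'-\Pi\|\le\|(I-\Pi')\Pi\|+\|(I-\Pi)\Pi'\|\le3\|A'-A\|/s .
\]
Otherwise the final bound holds because $\|\Pi'-\Pi\|\le1$. The first claim follows from
\[
P'-P=(I-\Pi')(K'-K)+(\Pi'-\Pi)(I-K)
\]
and $\|(I-K)\mu\|+\|I-K\|_F\le C\sqrt n$. For the second, the triangle inequality gives $|R_n'(w)^{1/2}-R_n(w)^{1/2}|\le C\sum_mw_m\Delta_m$, and Lemma \ref{l1}(b) applies.
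\end{proof}

The next lemma uses the cancellation $\int\nabla\cK=0$, as does the pointwise analysis in \cite{forzani}.

\begin{lemma}\label{l4}
If $nh^2\to\infty$, then $\|\wh K-K\|_*^2=o_p(h^{-2})$.
\end{lemma}

\begin{proof}
\emph{Reduction to a fixed perturbation.} For $u=(u_1,u_2)\in L^2(\mathcal T)\times\mathbb R$, put $\ell_u(X)=\langle X-\nu,u_1\rangle+u_2$. Then $\wh\xi_{il}=\Phi\{z_{il}+n^{-1/2}\ell_{u}(X_i)\}$ at the random point
\[
u=\sqrt n\,\big(\wh\gamma_l-\gamma_l,\ -\langle\bar X-\nu,\wh\gamma_l\rangle\big),
\]
and these points form a tight sequence. Replacing $u$ by $u'$ changes the vector of scores by at most $\|u-u'\|\{1+n^{-1}\sum_i\|X_i-\nu\|^2\}^{1/2}$. For fixed $u$, dominated convergence gives
\[
n\,\E\big[\Phi\{z_l+n^{-1/2}\ell_u(X)\}-\xi_l-n^{-1/2}\phi(z_l)\ell_u(X)\big]^2\to0 .
\]
Take a finite net of a compact set of values of $u$, and truncate each function $\phi(z_l)\ell_u(X)$. For every $\epsilon>0$ this yields a finite set $\mathcal B$ of bounded $\mathbb R^q$-valued functions such that, for large $n$, with probability at least $1-\epsilon$,
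\[
\min_{b\in\mathcal B}\sum_i|\wh\xi_i-\xi_i-n^{-1/2}b(X_i)|^2\le\epsilon .
\]
For $b\in\mathcal B$, put $b_i=b(X_i)$ and build $K'$ from the points $\xi_i+n^{-1/2}b_i$. Let $t=(\sqrt n\,h)^{-1}\to0$. By Lemma \ref{l2}(b), these points are w.h.p.\ regular, with constants that do not depend on $b$. Lemma \ref{l2}(a) then gives $\|\wh K-K'\|_*^2\le C\epsilon h^{-2}$ for the minimizing $b$. It remains to prove $\|K'-K\|_*^2=o_p(nt^2)$ for each fixed $b$.

\emph{A fixed perturbation.} Lemma \ref{l2}(b) gives $\|K'-K\|_F^2=O_p(t^2d)=o_p(nt^2)$. For bounded $y_i=y(\bZ_i,X_i)$, let $S_i(y)=(tN)^{-1}\sum_j(W_{ij}'-W_{ij})y_j$. Then
\[
(K'y-Ky)_i=(tN/D_i)\{S_i(y)-(K'y)_iS_i(1)\}.
\]
By exchangeability, it suffices to show $\E S_1(y)^2\to0$.

Condition on observation 1. The terms with $j\ge2$ are independent, are $O(t)$, and vanish unless $|\xi_j-\xi_1|\le3h$. So the conditional variance of $S_1(y)$ is $O(1/N)$. Since $\cK$ is Lipschitz, it is differentiable almost everywhere, and
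\[
\int\sup_{|v|\le2\sup|b|}\big|t^{-1}\{\cK(u+tv)-\cK(u)\}-\nabla\cK(u)^Tv\big|\,du\to0 .
\]
Let $p$ be the density of $\xi$. Put $g_0=p\,\E(y\mid\xi=\cdot)$ and $g_1=p\,\E(by\mid\xi=\cdot)$, extended by zero outside the cube. Up to a uniform $o(1)$, the conditional mean of $S_1(y)$ is
\[
\int\nabla\cK(u)^T\{b_1g_0(\xi_1-hu)-g_1(\xi_1-hu)\}\,du .
\]
Because $\int\nabla\cK=0$, we may subtract $b_1g_0(\xi_1)-g_1(\xi_1)$ inside the braces. The result tends to zero in mean square, since $p$ is bounded and translation is continuous in $L^2(\mathbb R^q)$.
\end{proof}

\begin{lemma}\label{l5}
Let $P_m^v$, $v\in\cV$, be a $\mathcal D$-measurable finite family of matrices with norms at most $C$, and suppose $\log\#\cV=o_p(\eta_n)$. Let $L^v,R^v,C^v$ be the associated loss, risk and criterion. Then
\[
\sup_{v,w}\frac{|L^v(w)-R^v(w)|+|C^v(w)-\|\varepsilon\|^2-R^v(w)|}{R^v(w)+\eta_n}=o_p(1).
\]
Hence a minimizer of the criterion has loss $\{1+o_p(1)\}\min_{v,w}R^v(w)+o_p(\eta_n)$. Also $L_n^*/\eta_n\to1$ in probability.
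\end{lemma}

\begin{proof}
With $P=P^v(w)$,
\begin{align*}
L^v-R^v&=-2\mu^T(I-P)^TP\varepsilon+\{\varepsilon^TP^TP\varepsilon-\mathrm{tr}(P^TP\Omega)\},\\
C^v-\|\varepsilon\|^2-L^v&=2\varepsilon^T(I-P)\mu-2\{\varepsilon^TP\varepsilon-\mathrm{tr}(P\Omega)\}.
\end{align*}
Since $\|(I-P)\mu\|^2+\|P\|_F^2\le CR^v$, inequality (\ref{hw}) bounds both lines by $C\{(tR^v)^{1/2}+t\}$. Take $t=\log\#\cV+(M+1)\log n=o_p(\eta_n)$, and apply a union bound over $v$ and over $w\in\mathcal H\cap n^{-1}\mathbb Z^M$. Moving $w$ to a nearest grid point changes each quantity by at most $C(1+\|\varepsilon\|^2/n)=O_p(1)$. For the last claim, use the family consisting of the $P_m$ alone.
\end{proof}

From now on, under (A6), $z_i,\xi_i,\wh z_i,\wh\xi_i$ refer to the first score. Let $\mathcal G=\sigma(\bar X,\wh{\mathcal C})$ and $\mathcal F=\sigma(\mathcal G,\wh z)$.

\begin{lemma}\label{l6}
Assume also (A6).

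(a) $|\wh\xi_i-\xi_i|\le A_nn^{-1/2}B_i$ for all $i$, where $A_n=O_p(1)$ and the $B_i\ge1$ are i.i.d., sub-Gaussian and independent of $(\xi_j)_{j\le n}$. Thus $\delta=\max_i|\wh\xi_i-\xi_i|=O_p\{(\log n/n)^{1/2}\}$.

(b) For $\mathcal G$-measurable $V$, the vector $(\langle X_i-\bar X,V\rangle)_{i\le n}$ is, given $\mathcal G$, uniform on a sphere in $\one^\perp$.

(c) On an extended probability space,
\[
z_i=\bar z+\alpha\wh z_i+n^{-1/2}\tau_nG_i+r_i,\qquad \max_i|r_i|=O_p(n^{-1}\sqrt{\log n}).
\]
Here the $G_i$ are i.i.d.\ standard normal and independent of $\mathcal F$. The variables $\bar z,\alpha,\tau_n$ are $\mathcal G$-measurable, $|\bar z|+|\alpha-1|=O_p(n^{-1/2})$, and $\tau_n\to\tau$ in distribution.

(d) Suppose $\mu=\bZ_{(m)}\vartheta_m+g$ for every $m$, with $g_i=g(\xi_i)$ bounded. If the $K_m'$ are built from points in $[0,1]^{q_m}$ that depend only on the curves, then, uniformly in $w$,
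\[
R_n'(w)^{1/2}=\big[\|\{I-K'(w)\}g\|^2+\sigma^2\|K'(w)\|_F^2\big]^{1/2}+O_p(1).
\]
\end{lemma}

\begin{proof}
(a) Let $X_i^\perp=X_i-\nu-\lambda_1^{1/2}z_i\psi_1$, which is independent of $z_i$, and let $B_i=1+\|X_i^\perp\|$. Then
\[
\wh z_i=\alpha'z_i+\langle X_i^\perp,\wh\gamma_1-\gamma_1\rangle-\langle\bar X-\nu,\wh\gamma_1\rangle,\qquad \alpha'=1+O_p(n^{-1/2}).
\]
Now use the Lipschitz property of $\Phi$ and $\sup_z|\Phi(\alpha'z)-\Phi(z)|\le C|\alpha'-1|$.

(b) If $O$ is orthogonal and $O\one=\one$, the sample $(\sum_jO_{ij}X_j)_i$ has the same law as $(X_i)_i$, and it has the same $\bar X$ and $\wh{\mathcal C}$.

(c) Write $\gamma_1=\alpha\wh\gamma_1+V$ with $V\perp\wh\psi_1$, and put $u_i=\langle X_i-\bar X,V\rangle$. Then $z=\bar z\one+\alpha\wh z+u$, and $u$ is orthogonal to $\one$ and $\wh z$. Define $\tau_n^2=\|u\|^2=n\langle\wh{\mathcal C}V,V\rangle$. Since $\sqrt n\,V=-\lambda_1^{-1/2}\sqrt n(\wh\psi_1-\psi_1)+o_p(1)$, formula (\ref{clt}) gives $\tau_n\to\tau$.

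By the invariance in (b), given $\mathcal F$ the vector $u$ is uniform on the sphere of radius $\tau_n$ in $\{\one,\wh z\}^\perp$. Let $Q$ project on this space. We may write $u=\tau_nQG/\|QG\|$ with $G\sim N(0,I_n)$ independent of $\mathcal F$. Here $\|QG\|=\sqrt n+O_p(1)$. Also $\max_i(|G_i|+|\wh z_i|)=O_p(\sqrt{\log n})$ by (b), so $\|(I-Q)G\|_\infty=O_p\{(\log n/n)^{1/2}\}$. The bound on $r_i$ follows.

(d) Let $U$ be the design matrix centred at its population mean. It is independent of the curves, and $(I-K')\bZ=(I-K')U$. Since $\E\|K'U\|_F^2\le Cd=o(n)$, this matrix has smallest singular value at least $c\sqrt n$ w.h.p. Moreover, $U^T(I-K')^T(I-K')g=O_p(\sqrt n)$. Therefore $\|\Pi'(I-K')g\|=O_p(1)$. Combine this with $(I-P')\mu=(I-\Pi')(I-K')g$ and $\|P'-K'\|_F\le C$.
\end{proof}

\subsection{Proof of Theorem 1}

\begin{proof}
For $q_m\ge2$, we have $nh_m^2\to\infty$ and $h_m^{-2}\le d_m$. Lemmas \ref{l3} and \ref{l4} give $\sup_w|\wh R_n(w)/R_n(w)-1|=o_p(1)$. Apply Lemma \ref{l5} to the $P_m$ and to the $\wh P_m$.
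\end{proof}

\subsection{Proof of Theorem 2}

\begin{proof}
By Lemma \ref{l5}, it suffices to prove the claims for $\wh R_n/R_n$.

\emph{Step 1: reduction to a correct candidate.} Lemma \ref{l1}(c) gives, in probability,
\[
n^{-1}\|(I-P)\mu\|^2\to\min_\vartheta\E\big\{\mu_i-\E(\mu_i\mid\xi_i)-(\bZ_{(1),i}-\E\bZ_{(1),i})^T\vartheta\big\}^2 .
\]
Suppose the limit is positive. Then $R_n\ge cn$ w.h.p., while $\wh R_n\le Cn$. This gives the upper bound in (b). Part (a) follows too, since Lemmas \ref{l3} and \ref{l4} give $\Delta^2=o_p(h^{-2})=o_p(n)$. If the limit is zero, then $\mu=\bZ_{(1)}\vartheta+g$ with $g$ bounded. We treat this case from now on. By Lemma \ref{l6}(d), $R_n\asymp\|(I-K)g\|^2+h^{-1}$ w.h.p.

\emph{Step 2: the risk controls the local oscillation of $g$.} Consider the nonnegative symmetric form
\[
\cQ(y,y')=\frac1N\sum_{i,j}W_{ij}(y_i-y_j)(y_i'-y_j')=\frac2N\sum_iD_i\,y_i\{(I-K)y'\}_i,
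\]
and write $\cQ(y)=\cQ(y,y)$. Given $\epsilon>0$, choose a Lipschitz function $g_0$ with $\int_0^1(g-g_0)^2<\epsilon^2$. W.h.p., $\cQ(g_0)\le C_\epsilon nh^2$ and
\[
\cQ(g)=\cQ(g-g_0,g)+\cQ(g_0,g)\le C\epsilon\sqrt n\,\|(I-K)g\|+\tfrac12\cQ(g_0)+\tfrac12\cQ(g).
\]
Since $h^{-1/2}\|(I-K)g\|\le CR_n$ w.h.p.\ and $R_n\to\infty$, we obtain
\begin{equation}\label{dir}
\frac{\cQ(g)}{nh^2}=o_p\big[\{1+(nh^3)^{-1/2}\}R_n\big].
\end{equation}

Let $\bar g_i$ be the average of the $g_j$ in the cell of $\xi_i$, and let $g_{[1]},g_{[2]},\ldots$ be the successive cell averages. Points in equal or adjacent cells have $W_{ij}\ge k(1/2)$, and w.h.p.\ every cell has order $N$ points. Hence
\[
\|g-\bar g\|^2+N\sum_s(g_{[s+1]}-g_{[s]})^2\le C\cQ(g).
\]
For $r\ge h$, two points within distance $r$ are joined by at most $Cr/h$ adjacent cells. The Cauchy--Schwarz inequality gives
\begin{equation}\label{chain}
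\sum_i\ \max_{j:\,|\xi_j-\xi_i|\le r}(\bar g_i-\bar g_j)^2\le C(r/h)^2\cQ(g).
\end{equation}
In particular, $N^{-1}\sum_{i\sim j}(g_i-g_j)^2\le C\cQ(g)$.

\emph{Step 3: upper bounds.} The rows of $\wh K-K$ sum to zero. On the event $\delta\le c_0h$, Lemma \ref{l2}(b) therefore gives
\begin{equation}\label{local}
\|(\wh K-K)g\|^2\le\frac CN\sum_{i\sim j}(e_i^2+e_j^2+\bar e_i^2)(g_i-g_j)^2=O_p\Big\{\frac{\cQ(g)}{nh^2}\Big\}.
\end{equation}
For the last step, insert $e_i\le A_nB_i/(\sqrt n\,h)$, factor out $A_n^2$, and take the expectation given $(\xi_j)_j$.

If $\liminf nh^3>0$, then $\delta/h=o_p(1)$. So (\ref{dir}) and (\ref{local}) give $\|(\wh K-K)g\|^2=o_p(R_n)$, and Lemma \ref{l2}(b) gives $\|\wh K-K\|_F^2=o_p(1/h)$. With Lemma \ref{l6}(d), this proves (a).

On the event $\delta>c_0h$, use $\|\wh K\|\le C$ and (\ref{chain}) with $r=h+2\delta$:
\[
\|(I-\wh K)g\|^2\le C\|g-\bar g\|^2+2\|(I-\wh K)\bar g\|^2\le C(\delta/h)^2\cQ(g)=O_p(\log n)\frac{\cQ(g)}{nh^2}.
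\]
When $nh^3\to0$, the two events together give $\wh R_n/R_n=O_p\{(nh^3)^{-1/2}\log n\}$, because $\|\wh K\|_F^2\le C/h$. Also $\wh R_n\le Cn$ and $R_n\ge c/h$ w.h.p., so the ratio is $O_p(nh)$. This proves the upper bound in (b).

\emph{Step 4: one frequency.} Let $nh^3\to0$. We may assume $b_n\to\infty$. Define $\omega=\omega_n$ by $h\omega^2=(b_n\kappa_n)^{1/2}$, so that $\omega\to\infty$ and $\omega=o(\sqrt n)$. Put $F(z)=\cos\{\omega\Phi(z)\}$ and $c_*^2=\frac12\E\phi(z_i)^2$. We claim that
\begin{equation}\label{freq}
\|(I-\wh K)F(z)\|\ge\omega\{c_*\tau_n+o_p(1)\}.
\end{equation}
Let $\tilde z_i=\bar z+\alpha\wh z_i$ and $y_i=\omega^{-1}F'(\tilde z_i)G_i$. Since $|F'|\le\omega$ and $|F''|\le C\omega^2$, Lemma \ref{l6}(c) gives
\[
\|F(z)-F(\tilde z)-n^{-1/2}\tau_n\omega y\|=O_p\big\{\omega(\log n/n)^{1/2}+\omega^2n^{-1/2}\big\}=o_p(\omega).
\]
Moreover, $(n\omega^2)^{-1}\sum_iF'(\tilde z_i)^2$ differs from $n^{-1}\sum_i\sin^2(\omega\xi_i)\phi(z_i)^2$ by $O_p(\omega/\sqrt n)$. The latter tends to $c_*^2$ by Chebyshev's inequality and the Riemann--Lebesgue lemma.

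Now condition on $\mathcal F$, which fixes $\wh K$ and $\tilde z$. We get $\|y\|^2/n\to c_*^2$ and $\|\wh Ky\|^2=O_p(1/h)=o_p(n)$. The component of $(I-\wh K)y$ along the fixed vector $(I-\wh K)F(\tilde z)$ has length $O_p(1)$. Projecting on the orthogonal complement of that vector proves (\ref{freq}).

For the true scores, Taylor's formula gives, for twice continuously differentiable $g_0$,
\[
\|(I-K)g_0\|^2\le2\|g_0'\|_\infty^2\sum_i\Big\{\sum_jK_{ij}(\xi_j-\xi_i)\Big\}^2+nh^4\|g_0''\|_\infty^2 .
\]
The sum over $i$ is $O_p(h+nh^3)$. Indeed, given $\xi_i\in[h,1-h]$, the sum $\sum_jW_{ij}(\xi_j-\xi_i)$ is centred with variance at most $CNh^2$. The $O_p(N)$ remaining indices contribute at most $h^2$ each. Since $h\omega^2\le(nh^3)^{-1/2}$ for large $n$,
\begin{equation}\label{smooth}
\|(I-K)g_0\|^2=O_p(1/h)\quad\text{uniformly over }\|g_0'\|_\infty\le\omega,\ \|g_0''\|_\infty\le\omega^2 .
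\end{equation}

\emph{Step 5: one fixed function.} Start with $a_1=1/2$ and $\omega_{n_0}=0$. Given $a_j$, choose $n_j>n_{j-1}$ so large that, at $n=n_j$,
\[
\omega_n>\omega_{n_{j-1}},\qquad a_j^2h\omega_n^2\ge j(b_n+\omega_{n_{j-1}}^2).
\]
Then put $a_{j+1}=a_j/(2n_j)$. The function $g(x)=\sum_ja_j\cos(\omega_{n_j}x)$ is continuous.

At $n=n_j$, the terms after the $j$th sum to at most $1/n$ in absolute value. The first $j$ terms satisfy (\ref{smooth}), so $R_n=O_p(1/h)$. The sum $g_0$ of the first $j-1$ terms is $\omega_{n_{j-1}}$-Lipschitz, so
\[
\|(I-\wh K)g_0\|^2\le\omega_{n_{j-1}}^2n(h+2\delta)^2=\omega_{n_{j-1}}^2O_p(1/h)=o_p(a_j^2\omega_n^2).
\]
By (\ref{freq}), $h\wh R_n\ge jb_n\{c_*^2\tau_n^2+o_p(1)\}$. Since $\tau>0$ almost surely, $\wh R_n/(b_nR_n)\to\infty$ in probability along $(n_j)$. This proves (b). The construction also works within any subsequence on which $nh^3\to0$, which gives the final assertion.
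\end{proof}

\subsection{Proof of Theorem 3}

\begin{proof}
By Lemmas \ref{l5} and \ref{l6}(d), it suffices to study the minimum of
\[
R^0(w)=\|\{I-\wh K(w)\}g\|^2+\sigma^2\|\wh K(w)\|_F^2
\]
and of its analogue for the true scores. We may take $g$ right-continuous, with variation measure $|dg|$ on $(0,1)$.

\emph{Step 1: only one-score candidates matter.} Let $\delta_i=|\wh\xi_i-\xi_i|$. Compare $g(\xi_i)$ with $g(\wh\xi_i)$ and use the bounded column sums. For a one-score candidate this gives
\begin{equation}\label{l1norm}
\|(I-\wh K_m)g\|_1\le C\sum_i|dg|\big([\xi_i-h_m-\delta_i,\ \xi_i+h_m+\delta_i]\big)=O_p(\sqrt n).
\end{equation}
For the last step, on the event $A_n\le A$ replace $\delta_i$ by $An^{-1/2}B_i$ and take expectations, using that $\xi_i$ is uniform and independent of $B_i$. As $g$ is bounded, $\min R^0=O_p(\sqrt n)$.

For $q_m\ge2$, Lemmas \ref{l1} and \ref{l4} give $\|\wh K_m\|_F^2\ge cn^{2/3}$ w.h.p. So a minimizer of $R^0$ gives these candidates total weight $o_p(1)$. Their contribution to the bias vector is then $o_p(1)$ in every coordinate. By (\ref{l1norm}), its inner product with the rest of the bias is $o_p(\sqrt n)$. All their other contributions to $R^0$ are nonnegative. Deleting these weights and renormalizing shows that $\min_{\mathcal H}R^0=\min_{\mathcal H^1}R^0+o_p(\sqrt n)$.

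From now on fix $w\in\mathcal H^1$. All expressions are quadratic in $w$, so pointwise convergence implies uniform convergence. Let $\bar c=\max_mc_m$.

\emph{Step 2: variance.} For a compact interval $\mathcal I\subset(0,1)$ and fixed $A$,
\begin{equation}\label{unif}
\#\{i:\wh\xi_i\in I\}=n|I|+o_p(\sqrt n)
\end{equation}
uniformly over intervals $I\subset\mathcal I$ of length at most $An^{-1/2}$. For an i.i.d.\ uniform sample, this follows from Bernstein's inequality on a grid of mesh $1/n$. By Lemma \ref{l6}(b), $\wh z$ has the law of a standardized normal sample. So the $\wh\xi_i$ are distributed as the image of a uniform sample under a random increasing map that tends to the identity in $C^1$ on compact subsets of $(0,1)$. This proves (\ref{unif}).

It follows that, uniformly for $\wh\xi_i\in\mathcal I$,
\[
\wh K(w)_{ij}=n^{-1/2}k_w\{\sqrt n(\wh\xi_i-\wh\xi_j)\}\{1+o_p(1)\}.
\]
By (\ref{cell}), the other rows contribute at most $C\{1+\sqrt n(1-|\mathcal I|)\}$ to $\|\wh K(w)\|_F^2$. Hence $n^{-1/2}\|\wh K(w)\|_F^2\to\int k_w^2$ in probability.

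\emph{Step 3: one jump.} Let $y_i=1\{\xi_i\ge t\}$ and $z_*=\Phi^{-1}(t)$. Put
\[
\wh t=\Phi\{(z_*-\bar z)/\alpha\},\qquad x_i=\sqrt n(\wh\xi_i-\wh t),\qquad s=\phi(z_*)\tau_n .
\]
These are $\mathcal F$-measurable, and $s$ and $1/s$ are $O_p(1)$. By Lemma \ref{l6}(c), uniformly for $|x_i|\le A+\bar c$,
\[
\sqrt n\,\phi(z_*)(z_i-z_*)=x_i+sG_i+o_p(1).
\]
Thus $y_i=1\{x_i+sG_i\ge0\}$ for all but $o_p(\sqrt n)$ of these indices. Given $\mathcal F$, the latter indicators are independent with means $\Phi(x_i/s)$. Let $F_s$ be the distribution function of $U+sG$. Conditional Chebyshev inequalities and (\ref{unif}) give first $\sum_{|x_i|\le A}[\{\wh K(w)y\}_i-F_s(x_i)]^2=o_p(\sqrt n)$, and then
\[
n^{-1/2}\sum_{|x_i|\le A}\big[y_i-\{\wh K(w)y\}_i\big]^2=\int_{-A}^A\E_G\big[1\{x+sG\ge0\}-F_s(x)\big]^2dx+o_p(1).
\]

For the other rows, let $A>\bar c$ and $y_i^0=1\{x_i\ge0\}$. The vector $\{I-\wh K(w)\}y^0$ vanishes where $|x_i|>A$. Since $\|\wh K(w)\|\le C$, these rows contribute at most
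\[
C\,\#\{j:y_j\ne y_j^0,\ |x_j|>A-\bar c\}.
\]
If $y_j\ne y_j^0$, then $\sqrt n|\xi_j-t|+|x_j|\le\sqrt n(\delta_j+|\wh t-t|)\le A_n'B_j$, where $A_n'=O_p(1)$. On the event $A_n'\le A'$, the count is thus bounded by a variable with mean at most $2A'\sqrt n\,\E[B_11\{A'B_1>A-\bar c\}]$. After division by $\sqrt n$, this tends to zero as $A\to\infty$.

For independent integrable $V,V'$ with distribution function $F$, we have the standard identity $\int\{F(x)-1(x\ge u)\}^2dx=\E|V-u|-\frac12\E|V-V'|$. So the integral over the whole line equals $\Gamma_w(s)$, and
\[
n^{-1/2}\|\{I-\wh K(w)\}y\|^2=\Gamma_w\{\phi(z_*)\tau_n\}+o_p(1).
\]

\emph{Step 4: general $g$.} Subtract from $g$ its finitely many jumps of absolute size above $\epsilon$, and call the remainder $g_\epsilon$. The bias vector of a jump at $t$ is supported where $|\xi_i-t|\le\bar cn^{-1/2}+2\delta$. Hence the bias vectors of distinct jumps are orthogonal w.h.p.

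All sufficiently short intervals have $|dg_\epsilon|$-measure at most $2\epsilon$. Thus $\|\{I-\wh K(w)\}g_\epsilon\|_\infty\le2\epsilon$ w.h.p. Since $|dg_\epsilon|\le|dg|$, (\ref{l1norm}) bounds the squared Euclidean norm of this vector by $\epsilon\,O_p(\sqrt n)$, with a factor that does not depend on $\epsilon$. Let $\epsilon\to0$, using $\Gamma_w(s)\le C(1+s)$ and $\sum_jJ_j^2<\infty$. This gives
\[
n^{-1/2}\min R^0=\Psi(\tau_n)+o_p(1).
\]
For the true scores, the same steps apply with $\wh\xi_i=\xi_i$, $\wh t=t$ and $y=y^0$, and they give $\Psi(0)$. Since $\Psi$ is continuous, both limits follow.

\emph{Step 5: the price is positive.} Let $\varphi_s$ be the $N(0,2s^2)$ density. The heat equation gives
\[
\frac{d\Gamma_w(s)}{d(s^2)}=2(k_w*\varphi_s)(0)-(k_w*k_w*\varphi_s)(0)\ge(k_w*\varphi_s)(0)>0,
\]
because $k_w*\varphi_s$, a convolution of symmetric unimodal densities, is largest at zero. Also $|\Gamma_w(s)-s/\sqrt\pi|\le2\bar c$. If $g$ has a jump, $\Psi$ is therefore strictly increasing and unbounded. Otherwise $\Psi$ is constant. Finally, $\tau$ is positive almost surely and has unbounded support, since $\lambda_2>0$.
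\end{proof}

\subsection{Proof of Theorem 4}

\begin{proof}
\emph{Size of the net.} Let $T\to\infty$. For every fixed $J$,
\[
H(T)\le(J+1)\log\{1+T\max(1,\wh\lambda_1)\}+T\sum_{j>J}\wh\lambda_j .
\]
The last sum converges in probability to $\sum_{j>J}\lambda_j$, which is small for large $J$. Hence $H(T)=o_p(T)$, so $a\to\infty$ in probability and $\rho^2=o_p(1/T)$.

Within its span, the ellipsoid (\ref{ell}) contains the ball of radius $\rho$. Comparing volumes gives $\#\cV(T)\le\prod_j(3a\wh\lambda_j^{1/2}/\rho)$, where the product is over $a^2\wh\lambda_j>\rho^2$. Now $3\sqrt x\le(1+x)^2$ for $x\ge1$, and $H$ is concave with $H(0)=0$. Therefore, w.h.p.,
\begin{equation}\label{entropy}
\log\#\cV(T)\le2H(a^4T)\le2a^4H(T)=2a^{-4}T=o_p(T).
\end{equation}

\emph{Accuracy of the net.} The true $l$th scores are exactly the tilted scores for
\[
v_0^0=\sqrt n\,\langle\bar X-\nu,\gamma_l\rangle,\qquad v_j^0=(n\wh\lambda_j)^{1/2}\langle\gamma_l-\wh\gamma_l,\wh\psi_j\rangle\quad(j\ge1).
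\]
Here $\sum_j(v_j^0)^2/\wh\lambda_j\le(v_0^0)^2+n\|\gamma_l-\wh\gamma_l\|^2=O_p(1)$, which is at most $a^2$ w.h.p. Setting to zero the coordinates with $a^2\wh\lambda_j\le\rho^2$ then moves $v^0$ by at most $\rho$ and places it in (\ref{ell}). So the point $v^*\in\cV(T)$ nearest to $v^0$ satisfies $\|v^*-v^0\|\le2\rho$. The vectors $n^{-1/2}(\wh z_{ij})_{i\le n}$ are orthonormal, and hence
\begin{equation}\label{acc}
\sum_i(\xi_{il}^{v^*}-\xi_{il})^2\le4\rho^2=o_p(1/T).
\end{equation}
Let $K_m^*,P_m^*,R_n^*$ correspond to these tilts, with $K_m^*=\wh K_m$ when $q_m\ge2$.

(a) For a one-score candidate, Lemmas \ref{l2}(a) and \ref{l3} with (\ref{acc}) give $\Delta_m^2=o_p(h/h_m^2)=o_p(d_m)$. For the other candidates, Lemma \ref{l4} gives the same conclusion. Thus $\min_wR_n^*(w)=\{1+o_p(1)\}\eta_n$. By (\ref{entropy}), the logarithm of the number of combinations of tilts is $o_p(1/h)=o_p(\eta_n)$. Lemma \ref{l5} proves (\ref{tilt}). In the two stated cases $h^{-1}=O(\min_md_m)$, so the condition on $h$ follows from Lemma \ref{l1}(b).

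(b) Both $v^0$ and $v^*$ are $\mathcal G$-measurable. The error in the tilted standardized scores has norm at most $2\rho$, and by Lemma \ref{l6}(b) its centred part is conditionally uniform on a sphere. Hence
\[
\max_i|\xi_i^{v^*}-\xi_i|=O_p\{\rho(\log n/n)^{1/2}\}=o_p(n^{-1/2}).
\]
For one-score candidates, Lemma \ref{l2}(b) now gives $\|K_m^*-K_m\|_F^2=o_p(\sqrt n)$ and
\[
\|(K_m^*-K_m)g\|^2\le o_p(1)\sum_i\big\{|dg|([\xi_i-3h_m,\xi_i+3h_m])\big\}^2=o_p(\sqrt n).
\]
For the other candidates, Lemma \ref{l4} bounds both quantities by $o_p(d_m)$. Lemmas \ref{l6}(d) and \ref{l1}(b) yield $\min_wR_n^*(w)=\{1+o_p(1)\}\eta_n$. Conclude by Lemma \ref{l5}, since $\log\#\cV(T)=o_p(\log n)$.

(c) Deleting the diagonal at most doubles the operator norm, so Lemma \ref{l5} still applies. For $P_m^*$ as in (a), which equals $\wh P_m$ in Theorem \ref{t1}, we have w.h.p.
\[
\|\mathrm{diag}\,P_m^*\|_F\le\Delta_m+\|P_m-K_m\|_F+C\sqrt n/(nh_m^{q_m})=o_p(d_m^{1/2}).
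\]
As $\mu$ is bounded, $\Delta_m^2=o_p(d_m)$ remains true after the deletion, and both proofs go through. The penalty is zero because $\Omega$ is diagonal.
\end{proof}

\end{document}
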